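# Sharp Limits of Decoder Regularization for Identifying an Unobserved Confounder

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a $k$-valued unobserved confounder $Z$ from covariates $X$ and one discrete proxy $S$. Prashant et al. (2025) factor $P(S\mid X)$ into an encoder $P(Z\mid X)$ and a decoder matrix $P(S\mid Z)$, and choose among factorizations by penalizing the largest row variance of the decoder. We ask how simple a decoder penalty can be if the truth is to be its unique minimizer among exact fits. We work at the population level, with $k\ge3$, a full-rank decoder and an anchor point for every class. The row-variance penalty fails for almost every decoder. A sum of terms that each involve $r$ rows, however irregular, can identify all decoders if and only if $r\ge k-1$. For decoders of known scale and centered condition number at most $\kappa$, the least degree of an identifying polynomial is $\Theta(\min\{k,\kappa\})$, in the worst case over the scale.

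## 1 INTRODUCTION

When the distribution of a latent confounder changes between training and testing, a predictor can adapt by reweighting the posterior $P(Z\mid X)$. That posterior must first be learned. With a single proxy, the data determine the product of an encoder and a decoder, and many such pairs have the same product.

Prashant et al. (2025) address this ambiguity with a regularizer that inspects one decoder row at a time. Their Theorem 2 shows that the true decoder minimizes it when every class has an anchor point. The regularizer is meant to make the solution unique, but the theorem does not exclude other minimizers. The volume of the simplex spanned by the rows does give uniqueness. However, it couples all $k$ rows, and its square has degree $2k-2$. We determine how much of this complexity is necessary.

**Contributions.** Under the assumptions of their Theorem 2, and for $k\ge3$, we prove the following.

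1. The row-variance penalty identifies a decoder with positive entries exactly when all its rows have equal variance (Proposition 1).
2. Suppose a sum of terms, each involving at most $k-2$ rows, is always minimized by the truth. Then it is constant on the positive decoders that fit a positive truth. Terms involving $k-1$ rows suffice for identification (Theorem 1).
3. Bounded conditioning helps only to a limited extent. For even $N<k$, polynomials of degree below $N$ fail at condition number $O(N)$ (Theorem 2). For $r\le k/3$, sums and maxima of arbitrary $r$-row terms fail at condition number $O(r^{3/2})$ (Theorem 3). In both cases, a fit with posterior error at least $1/2$ scores at least as well as the truth.
4. Given the scale and a bound $\kappa$ on the condition number, an explicit polynomial of degree below $2\kappa+4$ identifies the decoder for every $k$ (Theorem 4).

## 2 RELATED WORK

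**Proxy Methods.** Alabdulmohsin et al. (2023) and Tsai et al. (2024) adapt to latent shift using a proxy together with concepts or several domains. Rahiminasab et al. (2026) use several domains to compensate for imperfect proxies. These works ask which observations identify a target. Our model is already identifiable, and we ask which objectives select the right solution.

**Volume Regularization.** The anchor condition is the separability condition of nonnegative matrix factorization (Donoho and Stodden, 2003; Arora et al., 2012). Volume minimization identifies the factors under a weaker scattering condition (Lin et al., 2015), and Barbarino et al. (2025) prove its robustness to noise. Surrogates for volume include sums of squared pairwise distances (Berman et al., 2004) and spectral penalties (Ang and Gillis, 2019). Some natural surrogates are known to fail. For example, a tetrahedron can have greater total edge length than one containing it (Holsztyński and Kuperberg, 1977). We know of no earlier lower bound covering all penalties of a given order or degree. Penalties on the encoder (Zhang et al., 2021) are outside our scope.

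**Techniques.** Theorem 2 uses the classical fact that alternate Chebyshev extremal nodes have matching moments. The counting step in Theorem 3 is a rooted version of an identity of Spinoza and West (2016) for subgraphs of paths. We prove it by tail swapping (Benjamin and Quinn, 2003). Chebyshev approximation of log-determinants is standard (Han et al., 2015). Theorem 4 adds that constant relative accuracy in the derivative preserves exact identification, whatever the number of classes.

## 3 NOTATION AND PROBLEM FORMULATION

**Notation.** Let $Z$ take $k\ge3$ values and $S$ take $n\ge k$ values. A *decoder* is a row-stochastic $k\times n$ matrix $M$ of rank $k$. It is *positive* if all its entries are. Write $M_I$ for the set of rows indexed by $I$, $\operatorname{conv}M$ for the simplex spanned by all rows, and $\operatorname{vol}M$ for its $(k-1)$-dimensional volume. The true decoder is $M^*$, and $\phi^*(x)=P(Z\mid X=x)$.

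Let $H=I_k-\mathbf 1\mathbf 1^\top/k$, and let $\sigma_1(M)\ge\dots\ge\sigma_{k-1}(M)$ be the nonzero singular values of $HM$. For a scale $b>0$ and a condition number $\kappa>1$, put
$$\mathcal D(b,\kappa)=\{M:\ b/\kappa\le\sigma_{k-1}(M)\le\sigma_1(M)\le b\}.$$

A decoder $M$ *fits* if some probability vectors $\phi(x)$ satisfy $M^\top\phi(x)=P(S\mid X=x)$ for all $x\in\operatorname{supp}(X)$.

**Definition 1 (Identification).** A *regularizer* is a real function $\mathcal R$ of the decoder that is invariant under row permutations. It is *valid* at $M^*$ if $\mathcal R(M^*)\le\mathcal R(M)$ for every $M$ that fits. It *identifies* $M^*$ if, in addition, equality holds only for row permutations of $M^*$.

In these terms, Theorem 2 of Prashant et al. states the validity of
$$\mathcal L_{\rm var}(M)=\max_z\frac1n\sum_s\Big(M_{zs}-\frac1n\Big)^2.$$

**Definition 2 (Order).** A regularizer has *order $r$* if $\mathcal R(M)=\sum_{|I|=r}f(M_I)$ for some real function $f$.

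The function $f$ need not be continuous or measurable. Any regularizer that is a sum of terms involving at most $r$ rows each has this form, by averaging over row permutations.

## 4 THEORY

We first reduce identification to a comparison of nested simplices, and then state the lower bounds.

### 4.1 Assumptions

**Assumption 1 (Conditional Independence).** $S\perp X\mid Z$.

**Assumption 2 (Rank).** The matrix $M^*=P(S\mid Z)$ has rank $k$.

**Assumption 3 (Anchors).** For each class $i$, some $x_i\in\operatorname{supp}(X)$ has $\phi_i^*(x_i)=1$.

**Discussion.** Assumption 3 is the weak overlap condition of Prashant et al. at its most favorable value, $\eta=1$. Evaluating a fit at the anchors shows that
$$M\text{ fits}\iff M^*=BM\text{ for a row-stochastic }B\iff\operatorname{conv}M^*\subseteq\operatorname{conv}M.$$
We then write $M^*\preceq M$. The corresponding encoder is $\phi=B^\top\phi^*$.

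Call $(M^*,M)$ a *$\delta$-pair* if $B$ agrees with the identity except in one row, whose diagonal entry is $\delta$. The two posteriors then differ by at least $1-\delta$ at some anchor, however their classes are matched. Indeed, any matching other than the identity has error 1 at the anchor of an unchanged class. The identity has error $1-\delta$ at the remaining anchor.

### 4.2 The Number of Interacting Rows

**Proposition 1.** *$\mathcal L_{\rm var}$ identifies a positive decoder if and only if all its rows have the same variance.*

The failure also occurs for the decoder in the synthetic experiment of Prashant et al., whose rows are $(0.7,0.3,0)$, $(0.8,0.1,0.1)$ and $(0.1,0,0.9)$. Replacing the second row by $(0.85,0,0.15)$ preserves the fit and the penalty, and multiplies the posterior of that class by $2/3$.

One might try to repair this with sums over pairs or triples of rows. The next theorem gives the exact number of rows needed.

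**Theorem 1 (Exact Order).**

*(a) Let $\mathcal R$ have order at most $k-2$ and be valid at every positive decoder. Then $\mathcal R(M^*)=\mathcal R(M)$ for all positive decoders $M^*\preceq M$. In particular, $\mathcal R$ identifies no positive decoder.*

*(b) The surface area of $\operatorname{conv}M$ has order $k-1$ and identifies every decoder.*

**Proof Sketch.** Part (b) is classical. Part (a) has three stages.

1. **Smoothing:** Averaging over affine maps makes $f$ continuous and preserves validity and order.
2. **Flattening:** When one vertex lies inside the opposite facet, its position in that facet cannot affect $\mathcal R$. Hence the $r$-fold differences of $f$ vanish within hyperplanes.
3. **Descent:** On each hyperplane, $f$ is therefore a sum of terms involving $r-1$ rows. These representations agree, so the order drops by one.

The full proof is in Appendix A.2.

### 4.3 Decoders with Bounded Condition Number

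Theorem 1 uses nearly singular decoders. The next two results hold even if the regularizer is designed for a known class $\mathcal D(b,\kappa)$.

**Theorem 2 (Degree Lower Bound).** *Let $N$ be even with $2\le N\le k-1$, and let $0<\delta\le1/2$. For every polynomial regularizer $\mathcal R$ of degree less than $N$, there is a $\delta$-pair $(M^*,M)$ of positive decoders in $\mathcal D(1/n,\,20N/\delta)$ with $\mathcal R(M)\le\mathcal R(M^*)$.*

**Proof Sketch.** We place two groups of vertices above opposite ends of a short segment, in mutually orthogonal directions. Their squared heights have the same low-order moments, but one vertex has height zero. Moving a further vertex along the segment toward that one shrinks the simplex. After averaging over orthogonal maps, a low-degree polynomial cannot tell the two ends apart. See Appendix A.3.

**Theorem 3 (Order Lower Bound).** *Let $1\le r\le k/3$ and $0<\delta\le1/2$. Suppose that $\mathcal R(M)$ is one of the following:*

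- *(i) $\sum_{|I|=r}f(M_I)$, for any real function $f$;*
- *(ii) $\max_{|I|=r}f(M_I)$, for any real function $f$;*
- *(iii) any function of the multiset $\{f(M_I):|I|=r\}$, where $f$ is invariant under relabeling the proxy values.*

*Then there is a $\delta$-pair $(M^*,M)$ of positive decoders in $\mathcal D\big(1/(6r),\,10r^{3/2}/\delta^2\big)$ with $\mathcal R(M)\le\mathcal R(M^*)$.*

**Proof Sketch.** The rows encode the edges of a path and one marked vertex. Advancing the mark shrinks the simplex. Statistics of $r$ rows cannot locate a mark that is far from both ends. See Appendix A.4.

In both theorems the two decoders fit exactly. The penalized population objective therefore rates the wrong decoder at least as well as the truth, for every penalty weight. If $\mathcal R$ is valid at $M^*$, the wrong decoder minimizes it among all fits.

## 5 METHODOLOGY

We now construct a regularizer that matches Theorem 2. Fix $b>0$ and $\kappa>1$, and put $a=b/\kappa$. Let $m$ be the least odd integer with $m\ge\kappa$, and let $T_m$ be the Chebyshev polynomial of degree $m$. Define
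$$q(\lambda)=\frac{T_m\big((b^2+a^2-2\lambda)/(b^2-a^2)\big)}{T_m\big((b^2+a^2)/(b^2-a^2)\big)},\qquad p(\lambda)=\int_0^\lambda\frac{1-q(\mu)}{2\mu}\,d\mu.$$
Since $q(0)=1$, the function $p$ is a polynomial of degree $m$. Set
$$\mathcal R_{b,\kappa}(M)=\operatorname{tr}\,p(HMM^\top H).$$
Its degree is at most $2m<2\kappa+4$, so each of its monomials involves fewer than $2\kappa+4$ rows.

**Theorem 4 (Matching Regularizer).** *If $M^*\in\mathcal D(b,\kappa)$, then every $M\succeq M^*$, whether or not it lies in $\mathcal D(b,\kappa)$, satisfies*
$$\mathcal R_{b,\kappa}(M)-\mathcal R_{b,\kappa}(M^*)\ \ge\ \frac13\log\frac{\operatorname{vol}M}{\operatorname{vol}M^*}.$$
*In particular, $\mathcal R_{b,\kappa}$ identifies $M^*$.*

Some singular values can decrease when a simplex is enlarged. The proof in Appendix A.5 shows that their total logarithmic decrease is at most half the gain in log-volume. This is why the degree does not depend on $k$.

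**Corollary 1 (Optimal Degree).** *Let $d^*$ be the least $d$ such that, for every $b>0$, some polynomial regularizer of degree at most $d$ identifies all of $\mathcal D(b,\kappa)$. Then $d^*\ge1$ and*
$$\min\{k-1,\ \kappa/40\}-2\ <\ d^*\ \le\ \min\{2k-2,\ 2\kappa+4\}.$$
*Thus $d^*=\Theta(\min\{k,\kappa\})$, with absolute constants.*

## 6 CONCLUSION

Even with perfect anchors, an additive decoder penalty that always identifies the confounder must couple all but one of the classes. A bound $\kappa$ on the condition number reduces the necessary polynomial degree to $\Theta(\min\{k,\kappa\})$, and no further.

For non-polynomial terms at bounded condition number, a gap remains. Our results place the least order between $\Omega(\min\{k,\kappa^{2/3}\})$ and $O(\min\{k,\kappa\})$. All our bounds concern exact identification by decoder penalties, and the examples in Theorems 2 and 3 use weak proxies. They are not lower bounds on running time or on test accuracy.

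### References

- Alabdulmohsin, I., et al. (2023). Adapting to latent subgroup shifts via concepts and proxies. *AISTATS*.
- Ang, A., and Gillis, N. (2019). Algorithms and comparisons of nonnegative matrix factorizations with volume regularization for hyperspectral unmixing. arXiv:1903.04362.
- Arora, S., Ge, R., Kannan, R., and Moitra, A. (2012). Computing a nonnegative matrix factorization – provably. *STOC*.
- Barbarino, G., Gillis, N., and Saha, S. (2025). Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition. arXiv:2511.04291.
- Benjamin, A., and Quinn, J. (2003). *Proofs That Really Count*. MAA.
- Berman, M., et al. (2004). ICE: A statistical approach to identifying endmembers in hyperspectral images. *IEEE Trans. Geosci. Remote Sens.*
- Bhatia, R. (1997). *Matrix Analysis*. Springer.
- Donoho, D., and Stodden, V. (2003). When does non-negative matrix factorization give a correct decomposition into parts? *NeurIPS*.
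- Gottlieb, D. (1966). A certain class of incidence matrices. *Proc. Amer. Math. Soc.*
- Han, I., Malioutov, D., and Shin, J. (2015). Large-scale log-determinant computation through stochastic Chebyshev expansions. *ICML*.
- Holsztyński, W., and Kuperberg, W. (1977). On a property of tetrahedra. *Alabama J. Math.*
- Lin, C.-H., et al. (2015). Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: The no-pure-pixel case. *IEEE Trans. Geosci. Remote Sens.*
- Prashant, P., Khatami, S. B., Ribeiro, B., and Salimi, B. (2025). Scalable out-of-distribution robustness in the presence of unobserved confounders. *AISTATS*. arXiv:2411.19923.
- Rahiminasab, Z., Soumi, R., Klami, A., and Kaski, S. (2026). Point-identification of a robust predictor under latent shift with imperfect proxies. arXiv:2603.15158.
- Spinoza, H., and West, D. (2016). Reconstruction from $k$-decks for graphs with maximum degree 2. arXiv:1609.00284.
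- Tsai, K., et al. (2024). Proxy methods for domain adaptation. *AISTATS*.
- Weyl, H. (1939). *The Classical Groups*. Princeton University Press.
- Zhang, Y., Niu, G., and Sugiyama, M. (2021). Learning noise transition matrix from only noisy labels via total variation regularization. *ICML*.

# Supplementary Materials

## A PROOFS

### A.1 Proof of Proposition 1

Suppose row $m_i$ of $M^*$ has less than the largest variance. Replace it by $m_i+\epsilon(m_i-m_j)$ for some $j\ne i$. For small $\epsilon>0$, this gives a positive decoder with a strictly larger simplex and the same penalty.

Conversely, suppose all rows have the same variance. They then lie on the boundary of a ball centered at the uniform distribution. If $M\succeq M^*$ and $\mathcal L_{\rm var}(M)\le\mathcal L_{\rm var}(M^*)$, the rows of $M$ lie in this ball. Each row of $M^*$ is an extreme point of the ball and a convex combination of rows of $M$. It is therefore a row of $M$. ∎

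### A.2 Proof of Theorem 1

We use the following result.

**Lemma 1 (Gottlieb, 1966).** *Let $i\le j$, and let $A$ be a finite set with $|A|\ge i+j$. For a real function $h$ on the $i$-subsets of $A$, define $h'(V)=\sum_{U\subseteq V,\,|U|=i}h(U)$ on the $j$-subsets. The linear map $h\mapsto h'$ is injective.*

For part (a), let $E$ be the affine hull of the rows of a positive decoder, so $\dim E=k-1$. Let $\Omega$ be the open convex set of positive vectors in $E$. Below, "independent" means affinely independent, and a simplex is specified by its set $V$ of $k$ vertices.

Validity says that $\mathcal R$ is monotone under inclusion of simplices in $\Omega$. We have $\mathcal R(V)=\sum_{T\subset V,\,|T|=r}f(T)$ with $1\le r\le k-2$. Nested decoders have the same affine hull, so it suffices to show that $\mathcal R$ is constant on simplices in $\Omega$.

**1. Reduction to continuous terms.** Let $V_\lambda$ be the dilation of $V$ by $\lambda$ about its centroid. If $\lambda<\lambda'$, every simplex near $V_\lambda$ lies inside every simplex near $V_{\lambda'}$. Hence $\mathcal R$ is locally bounded, and its upper and lower semicontinuous envelopes satisfy $\mathcal R^+(V_\lambda)\le\mathcal R^-(V_{\lambda'})$.

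The envelopes thus differ at only countably many points of each dilation ray. By Fubini's theorem they agree almost everywhere, so $\mathcal R$ is Lebesgue measurable.

Take an open convex set $\Omega'$ with compact closure in $\Omega$. Let $\rho$ be a continuous probability density for right Haar measure on the affine group of $E$, supported in a sufficiently small compact neighborhood of the identity. For simplices in $\Omega'$, put
$$\tilde{\mathcal R}(V)=\int\mathcal R(gV)\rho(g)\,dg.$$
This function is monotone. It is also continuous, because the group acts simply transitively on ordered simplices and $\tilde{\mathcal R}(g'V)=\int\mathcal R(gV)\rho(gg'^{-1})\,dg$.

Given an independent $r$-set $T\subset\Omega'$, choose a set $C$ of $k$ further points in $\Omega'$ so that every $k$-subset of $T\cup C$ is independent. By Lemma 1,
$$f(gT)=\sum_{V\subset T\cup C,\ |V|=k}c_V\,\mathcal R(gV),$$
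with coefficients that depend only on the labels of the points. Hence
$$\tilde f(T):=\int f(gT)\rho(g)\,dg=\sum_Vc_V\tilde{\mathcal R}(V)$$
exists. It is continuous in $T$, since the same $C$ works for nearby sets. Thus $\tilde{\mathcal R}$ has order $r$, with a term $\tilde f$ that is continuous on independent $r$-sets.

Suppose every such $\tilde{\mathcal R}$ is constant. Given simplices $V,V'$ in $\Omega$, choose $\epsilon$ small, $\Omega'$ large and $\rho$ narrow. Then
$$\mathcal R(V)\le\tilde{\mathcal R}(V_{1+\epsilon})=\tilde{\mathcal R}(V'_{1-\epsilon})\le\mathcal R(V'),$$
so $\mathcal R$ is constant.

We may therefore rename $\Omega'$ as $\Omega$ and assume that $f$ is continuous on independent $r$-sets. The defining sum then extends $\mathcal R$ continuously to all $k$-tuples in which every $r$ points are independent.

**2. Small differences vanish in hyperplanes.** Let $L$ be a hyperplane of $E$ meeting $\Omega$. Let $F\subset L\cap\Omega$ be an independent $(k-1)$-set, and let $x,y$ lie in the relative interior of $\operatorname{conv}F$. Write $y=\theta x+(1-\theta)v$ with $0<\theta<1$ and $v\in\operatorname{conv}F$. For a direction $w$ transverse to $L$ and small $\epsilon>0$, monotonicity gives
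$$\mathcal R(F\cup\{y+\theta\epsilon w\})\le\mathcal R(F\cup\{x+\epsilon w\}).$$
Every $r$ points of $F\cup\{x\}$ are independent, and likewise for $y$. Letting $\epsilon\to0$ and then exchanging $x$ and $y$ yields
$$\mathcal R(F\cup\{x\})=\mathcal R(F\cup\{y\}).\tag{1}$$

For pairs $(x_1,y_1),\dots,(x_r,y_r)$, define
$$\square f=\sum_{J\subseteq[r]}(-1)^{|J|}f\big(\{y_i\}_{i\in J}\cup\{x_i\}_{i\notin J}\big),$$
provided all $2^r$ arguments are independent $r$-sets.

Let $z_1,\dots,z_r\in L\cap\Omega$ be independent. Extend $z_2-z_1,\dots,z_r-z_1$ by short vectors to a basis $v_1,\dots,v_{k-2}$ of the directions of $L$. For small $\epsilon>0$, put
$$F=\{z_1+v_1,\ \dots,\ z_1+v_{k-2},\ z_1-\epsilon\textstyle\sum_iv_i\}.$$
Then $F$ contains $z_2,\dots,z_r$, and $z_1$ is in the relative interior of $\operatorname{conv}F$. This persists when the $z_i$ move slightly within $L$.

By (1), the $r$-fold difference of $\mathcal R$ in these points is zero. That difference annihilates every summand except $f(\{z_1,\dots,z_r\})$. Hence $\square f=0$ whenever each pair $(x_i,y_i)$ lies in a small enough neighborhood of $z_i$ in $L$.

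**3. All differences vanish in hyperplanes.** We prove the following by induction on $s$. Fix $s$ pairs and points $z_{s+1},\dots,z_r$ in $L\cap\Omega$ such that all $2^s$ resulting $r$-tuples are independent. Then $\square f=0$ whenever the remaining pairs lie in small enough neighborhoods of $z_{s+1},\dots,z_r$ in $L$.

Step 2 is the case $s=0$. For the inductive step, fix $s+1$ pairs and $z_{s+2},\dots,z_r$. The induction hypothesis applies to every $z_{s+1}\in L\cap\Omega$ outside finitely many affine subspaces of dimension $r-2$. These are empty if $r=1$. Since $\dim L=k-2\ge r$, they have codimension at least two, so their complement in $L\cap\Omega$ is path connected.

Join $x_{s+1}$ to $y_{s+1}$ by a path in this complement. By compactness, it splits into finitely many steps, each inside a neighborhood supplied by the hypothesis. Intersect the corresponding neighborhoods of $z_{s+2},\dots,z_r$ and add the identities for the steps. The sum telescopes, which completes the induction.

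The case $s=r$ says that $\square f=0$ on $L\cap\Omega$ whenever it is defined.

**4. Lowering the order.** If $r=1$, then $f$ is constant on each hyperplane. Any two points lie in a hyperplane because $k\ge3$, so $\mathcal R$ is constant.

Let $r\ge2$. Call a finite subset of $\Omega$ *generic* if any $r$ or fewer of its points are independent. A generic set can be enlarged by a point of any affine subspace of dimension at least $r-1$ that meets $\Omega$. Indeed, only finitely many smaller subspaces must be avoided.

Let $A\subset L$ be generic with $|A|\ge2r-1$, and enlarge it generically by $y_1,\dots,y_r\in L$. For $T=\{x_1,\dots,x_r\}\subset A$, the identity $\square f=0$ expresses $f(T)$ through terms that each omit some $x_i$. Averaging over orderings of $T$ gives $f(T)=\sum_{U'\subsetneq T}\gamma(U')$, where the function $\gamma$ does not depend on $T$. For $|U|=r-1$, set $h_A(U)=\sum_{U'\subseteq U}\gamma(U')/(r-|U'|)$. Then
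$$f(T)=\sum_{U\subset T,\ |U|=r-1}h_A(U)\qquad\text{for all $r$-sets }T\subset A.\tag{2}$$
By Lemma 1, (2) determines $h_A$ uniquely.

Suppose two such sets $A\subset L$ and $A'\subset L'$ both contain $U$. Then $L\cap L'$ meets $\Omega$ and has dimension at least $k-3\ge r-1$. Choose a set $C$ of $r$ new points in it so that $A\cup C$ and $A'\cup C$ are generic. Since $|U\cup C|=2r-1$, uniqueness gives
$$h_A(U)=h_{A\cup C}(U)=h_{U\cup C}(U)=h_{A'\cup C}(U)=h_{A'}(U).$$

The functions $h_A$ thus define a single function $h$ on independent $(r-1)$-sets. Every independent $r$-set lies in a hyperplane, so (2) holds with $h$ throughout $\Omega$. By Lemma 1, $h(U)$ is a fixed linear combination of values of $f$ on any generic $(2r-1)$-set containing $U$. Hence $h$ is continuous.

Finally, $\mathcal R(V)=(k-r+1)\sum_{U\subset V,\,|U|=r-1}h(U)$ has order $r-1$. Induction on $r$ shows that $\mathcal R$ is constant. Every positive decoder lies in a strictly larger positive one, so none is identified. This proves (a).

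**Part (b).** Surface area is a sum over facets, so it has order $k-1$. By Cauchy's formula, it is a positive multiple of the mean volume of the orthogonal projections onto hyperplanes of $E$.

If one simplex strictly contains another, their support functions differ in some direction $w$. Since $\dim E\ge2$, we can project along a direction orthogonal to $w$. The projections are strictly nested convex bodies, so their volumes differ. By continuity this holds for an open set of projection directions, and the surface areas differ. ∎

### A.3 Proof of Theorem 2

**1. Construction.** In $\mathbf 1^\perp\subset\mathbb R^n$, choose orthonormal vectors $v,e_1,\dots,e_{N-1}$. In their orthogonal complement within $\mathbf 1^\perp$, choose $k-1-N$ vectors $w_l$ with Gram matrix $I+\mathbf 1\mathbf 1^\top/N^2$. This is possible because $n\ge k$. Consider the $k$ points
$$x_*(s)=\frac{sv}N,\qquad x_0=\frac vN,\qquad x_j=\frac{(-1)^jv}N+\sin\frac{\pi j}N\,e_j\quad(1\le j<N),\qquad w_l.$$

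For an orthogonal map $Q$ of $\mathbf 1^\perp$, let $M(s,Q)$ have rows $\mathbf 1/n+Qx/(2n)$, where $x$ ranges over these points. For $|s|\le1$ every point has norm below 2, so the rows are positive probability vectors.

Put $t=(1-\delta)/(1+\delta)$. Then $x_*(t)=\delta x_*(-t)+(1-\delta)x_0$. Hence $M^*=M(t,Q)$ and $M=M(-t,Q)$ form a $\delta$-pair, once we check their rank.

**2. Conditioning.** Let $s=\pm t$, so that $1-s\ge\delta$. Take coefficients $z=(z_*,z_0,\dots,z_{N-1},z')$ with sum zero, and let $y$ be the corresponding combination of the points. With $\xi=sz_*+\sum_j(-1)^jz_j$ and $\zeta=\sum_lz'_l$,
$$\|y\|^2=\frac{\xi^2+\zeta^2}{N^2}+\sum_{j\ge1}z_j^2\sin^2\frac{\pi j}N+\|z'\|^2.$$
Since $\zeta=-z_*-\sum_jz_j$, both $\xi^2$ and $\zeta^2$ are at most $(N+1)\|z\|^2$. Hence $\|y\|\le2\|z\|$.

In the other direction, $|\xi|$ and $|\zeta|$ are at most $N\|y\|$. So is $\sum_{j\ge1}|z_j|$, by Cauchy–Schwarz and the identity $\sum_{j=1}^{N-1}\csc^2(\pi j/N)=(N^2-1)/3$. The zero-sum condition gives
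$$(1-s)z_*=-\xi-\zeta-2\sum_{j\text{ odd}}z_j.$$
Thus $|z_*|\le4N\|y\|/\delta$ and $|z_0|\le|z_*|+2N\|y\|$. It follows that
$$\|z\|\le(8N/\delta+3N+1)\|y\|\le10N\|y\|/\delta.$$
The rows are therefore affinely independent, so both stochastic matrices have rank $k$. After the scaling by $1/(2n)$, both lie in $\mathcal D(1/n,20N/\delta)$.

**3. Indistinguishability.** Let $\mathcal R$ have degree $d<N$. Its average over Haar-distributed $Q$ is an orthogonally invariant polynomial in the $k$ points. The first fundamental theorem for the orthogonal group (Weyl, 1939) says that every such polynomial is a polynomial $\Phi$ in their Gram matrix. Taking homogeneous parts, we may assume $\deg\Phi\le d/2$. By averaging, we may also assume that $\Phi$ is invariant under simultaneous row and column permutations.

Define a symmetric matrix $\Gamma(s,\theta)$, for $i,j\in\mathbb Z/N\mathbb Z$, by
$$\Gamma_{**}=\frac{s^2}{N^2},\qquad\Gamma_{*j}=\frac{(-1)^js}{N^2},\qquad\Gamma_{ij}=\frac{(-1)^{i+j}}{N^2}+\mathbb 1_{i=j}\sin^2\Big(\theta+\frac{\pi j}N\Big).$$
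Append the Gram matrix of the $w_l$ as a separate diagonal block. Our points have Gram matrix $\Gamma(s,0)$.

Let $\psi(s,\theta)=\Phi(\Gamma(s,\theta))$. Since $N$ is even, relabeling $j$ as $j+1$ gives
$$\psi(s,\theta)=\psi(-s,\theta+\pi/N).$$
Thus $\psi(s,\cdot)$ has period $2\pi/N$. It is also a trigonometric polynomial of degree at most $d<N$, so it is constant.

Consequently $\psi(t,0)=\psi(-t,0)$. The difference $\mathcal R(M(-t,Q))-\mathcal R(M(t,Q))$ has mean zero, so it is nonpositive for some $Q$. ∎

### A.4 Proof of Theorem 3

**1. Construction.** Index the proxy values by $0,\dots,n-1$, and now let $e_i$ denote the coordinate vectors. Put $\ell=3r-2$ and $t=1-\delta^{1/r}$. Bernoulli's inequality gives $t\ge(1-\delta)/r\ge1/(2r)$. Let $W_j$ have the following $k$ rows:

- the *mark* $te_j$;
- the *edges* $e_i-(1-t)e_{i-1}$, for $1\le i\le\ell$;
- the *padding rows* $te_i$, for $\ell<i<k$.

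Let $u$ be the average of the uniform distributions on $\{0,\dots,\ell\}$ and on all $n$ values. With $\tau=1/(12r)$, put
$$M^{(j)}=(1-\tau t)\mathbf 1u^\top+\tau W_j.$$
Every row of $W_j$ sums to $t$, and $u_i>2\tau$ for $i\le\ell$. Hence $M^{(j)}$ is positive and stochastic. Moreover,
$$te_{j+1}=(1-t)\,te_j+t\,\big(e_{j+1}-(1-t)e_j\big).$$
Applying this $r$ times shows that $M^*=M^{(2r-1)}$ and $M=M^{(r-1)}$ form a $\delta$-pair, once we check their rank.

**2. Conditioning.** Delete the zero columns to make $W_j$ square. Its absolute row and column sums are at most 2, so $\|W_j\|\le2$.

Suppose $W_jy=z$ with $j\le2r-1$. The mark gives $y_j=z_*/t$, and the edges give $y_i-(1-t)y_{i-1}=z_i$. Solving outward from $j$, we obtain for every $i\le\ell$
$$|y_i|\le(1-t)^{-j}\Big(\frac{|z_*|}t+\sum_{l=1}^{\ell}|z_l|\Big)\le\delta^{-2}\sqrt{4r^2+3r}\,\|z\|.$$
This diagonal block has fewer than $3r$ coordinates, so its inverse has norm at most $\sqrt{21}\,r^{3/2}/\delta^2$. The inverse of the padding block has norm at most $2r$. Thus $\|W_j^{-1}\|\le5r^{3/2}/\delta^2$.

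Since $z^\top M^{(j)}=\tau z^\top W_j$ for $z\perp\mathbf 1$, both matrices are decoders in the stated class.

**3. Matching sets of rows.** Let $r-1\le j\le2r-2$. We construct a bijection between the $r$-sets of rows of $M^{(j)}$ and those of $M^{(j+1)}$. Matched sets will differ by a permutation of the columns $0,\dots,\ell$. Such permutations fix $u$ and the padding rows.

Match each set without the mark to itself. For a set with the mark, keep its padding rows. Its edges join $\{0,\dots,\ell\}$ into blocks of consecutive values, including singletons.

Suppose the block containing the mark is $\{j-\alpha,\dots,j+\beta\}$. The other blocks form a left sequence of total size $A=j-\alpha$ and a right sequence of total size $A'=\ell-j-\beta$. Together they use $\nu\le r-1-\alpha-\beta$ edges, so $\nu\le\min\{A,A'-1\}$.

Lay out the left sequence as a tiling of $[0,A]$ and the right sequence as a tiling of $[-1,A'-1]$. A tile of size $c$ uses $c-1$ edges and has $c-1$ interior integers. At most $\nu$ integers are therefore interior to a tile. Hence some integer in $[0,\min\{A,A'-1\}]$ is a boundary point of both tilings.

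Exchange the tiles to the right of the least such integer. This produces sequences of total sizes $A+1$ and $A'-1$, which we place to the left and right of the marked block, respectively. The mark is now at $j+1$, and the blocks have only been permuted. The least common boundary point is unchanged, so the same exchange defines the inverse map.

**4. Conclusion.** Composing these bijections matches the $r$-sets of rows of $M$ and $M^*$. In case (iii), it follows that $\mathcal R(M)=\mathcal R(M^*)$.

Let $\Pi$ range over permutations of the columns $0,\dots,\ell$. In case (i), $\sum_\Pi\mathcal R(M\Pi)=\sum_\Pi\mathcal R(M^*\Pi)$, so some $\Pi$ satisfies $\mathcal R(M\Pi)\le\mathcal R(M^*\Pi)$. In case (ii), the two maxima over $\Pi$ agree, and a maximizer of $\mathcal R(M^*\Pi)$ satisfies the same inequality. Column permutations preserve positivity, singular values and $\delta$-pairs. ∎

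### A.5 Proof of Theorem 4

Write $M^*=BM$, and put
$$D=\log\frac{\operatorname{vol}M}{\operatorname{vol}M^*}=-\log|\det B|,\qquad\Delta_i=\log\frac{\sigma_i(M)}{\sigma_i(M^*)}.$$
Volume is proportional to the product of the $\sigma_i$, so $\sum_i\Delta_i=D$. Write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$.

**Lemma 2.** $\sum_i\Delta_i^-\le D/2$.

*Proof.* Let $s_1\ge s_2\ge\cdots$ denote ordinary singular values. The Gel'fand–Naimark inequality (Bhatia, 1997, Theorem III.4.5) states that, for square matrices $A,C$ and indices $i_1<\dots<i_l$,
$$\prod_{j=1}^ls_{i_j}(AC)\le\prod_{j=1}^ls_j(A)\,s_{i_j}(C).$$
Since $HB\mathbf 1=0$, we have $HM^*=(HB)(HM)$. Apply the inequality to $A=HB$, $C=(HMM^\top H)^{1/2}$ and the indices with $\Delta_i<0$. This gives
$$\sum_i\Delta_i^-\le\sum_j\big(\log s_j(HB)\big)^+.$$

Let $c_j>0$ be the column sums of $B$. Jensen's inequality gives $\|HBx\|^2\le\|Bx\|^2\le\sum_jc_jx_j^2$. Hence $s_j(HB)^2$ is at most the $j$-th largest column sum. Using $\sum_jc_j=k$, we obtain
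$$2\sum_i\Delta_i^-\le\sum_j(\log c_j)^+\le\sum_j(c_j-1)^+=\sum_j(1-c_j)^+\le-\sum_{c_j<1}\log c_j.$$

Every minor of $B$ has absolute value at most 1, by Hadamard's inequality. Expanding successively along the columns with $c_j<1$ therefore gives $|\det B|\le\prod_{c_j<1}c_j$. The last expression in the display is thus at most $D$. ∎

The denominator in the definition of $q$ equals
$$\cosh\Big(m\log\frac{\kappa+1}{\kappa-1}\Big)\ge\cosh(2m/\kappa)\ge\cosh2>3.$$
Hence $|q|\le1/3$ on $[a^2,b^2]$. Also $q>0$ on $[0,a^2]$, and $q<0$ on $[b^2,\infty)$ because $m$ is odd.

The derivative of $p(\sigma^2)$ with respect to $\log\sigma$ is $1-q(\sigma^2)$. It is therefore at least $2/3$ for all $\sigma\ge a$, and at most $4/3$ for all $\sigma\le b$. Since each $\sigma_i(M^*)$ lies in $[a,b]$, Lemma 2 gives
$$\mathcal R_{b,\kappa}(M)-\mathcal R_{b,\kappa}(M^*)\ge\sum_i\Big(\frac23\Delta_i^+-\frac43\Delta_i^-\Big)=\frac23D-\frac23\sum_i\Delta_i^-\ge\frac D3.$$
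Nested simplices of equal volume coincide, so $D>0$ unless $M$ is a row permutation of $M^*$. ∎

### A.6 Proof of Corollary 1

The squared volume is a polynomial of degree $2k-2$ that identifies every decoder. Together with Theorem 4, this gives the upper bound.

For small $b$, the class $\mathcal D(b,\kappa)$ contains a positive decoder whose simplex is regular. A constant does not identify it, so $d^*\ge1$.

Let $N$ be the largest even integer not exceeding $\min\{k-1,\kappa/40\}$. If $N=0$, the lower bound is immediate. Otherwise, Theorem 2 with $\delta=1/2$ shows that no polynomial of degree below $N$ identifies all of $\mathcal D(1/n,40N)\subseteq\mathcal D(1/n,\kappa)$. Hence $d^*\ge N>\min\{k-1,\kappa/40\}-2$. ∎
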